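\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathrm{E}_\psi}
\newcommand{\Sp}{\mathbb{S}^2}

\begin{document}

\title{The power cost of thrust vectoring with fixed rotors:\\ limits for airframes and attitude planners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much power a multirotor with fixed rotors must spend to decouple attitude from position. We optimize over all numbers, sizes and arrangements of unidirectional rotors and over all allocation laws, in the standard model without aerodynamic interference. Power is measured relative to the same rotors aligned with the required force. For force cones of half-angle $\theta\le\theta_1\approx28.56^\circ$, the least worst-case power ratio is an explicit function $\Phi(\theta)=1+\frac32\theta+O(\theta^2)$. An octorotor attains it, and no vehicle with fewer rotors and full-rank torque does. For wider cones the infimum is given by a linear program and is never attained; it equals the omnidirectional value $\sqrt8$ exactly when $\theta\ge150^\circ$. We then optimize airframe and control law jointly under position priority. Let the power budget be $1<\Gamma\le(3/2)^{3/4}$ and the attitude tolerance $\delta<90^\circ$. Some vehicle can asymptotically hold position, with bounded angular velocity, within $\delta$ of every attitude inclined by at most $\Theta$ if and only if $\Theta\le\delta+\Phi^{-1}(\Gamma)$.
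\end{abstract}

\section{Introduction}

Mounting the propellers of a multirotor at fixed cant angles is the simplest way to obtain thrust vectoring. The vehicle can then direct its force within a cone, and can follow independent position and attitude references while the required force stays in that cone. When it does not, an attitude planner gives up part of the attitude task to preserve position tracking \cite{Hua,Franchi18,ILZ}. Invernizzi, Lovera and Zaccarian \cite{ILZ} take the half-angle of the cone as given. They note that it is limited in practice by the power lost in canted rotors, and in their example they set it empirically to half of the cant angle. The attitude error left by their planner is thus paid in order to save power. This raises two questions. What is the least power that a given cone requires? Could a different airframe or control law achieve a smaller attitude error with the same power?

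Most work on the design of these vehicles optimizes within a chosen family. The tilt angles of a hexarotor are tuned for control effort in \cite{Rajappa} and for guaranteed force and torque in \cite{Rashad}. The dependence of efficiency and of the zero-moment force polytope on the cant angle is studied in \cite{FASTHex,Piccina}. Omnidirectional designs are optimized in \cite{Brescianini,Tognon}, and isotropic designs with bidirectional rotors are explored numerically in \cite{FranchiN5}. Two recent papers are closest to ours. Elshaar and Lynch \cite{Elshaar} unify the design literature and characterize the hexarotors of maximal force authority; they leave the extension of their bound beyond six rotors open. Franchi and Bazzana \cite{Bazzana} introduce the allocation cost of a force direction for a \emph{given} airframe, use it to compare attitude trajectories, and observe that parallel rotors give a universal lower bound. That bound does not depend on how much thrust vectoring is required. We know of no earlier sharp bound on the power cost of thrust vectoring that covers all fixed-rotor airframes, or all airframes together with all control laws.

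We proceed in two steps. The first concerns the airframe. Theorem~\ref{thm:narrow} gives the least cost in closed form for cones up to $28.56^\circ$, together with an optimal octorotor and its mixer. The cost is of first order in the cone angle, and the optimal cant grows like the square root of that angle. Theorem~\ref{thm:wide} shows that this is exactly the range in which an optimal airframe exists, and identifies the cones that cost as much as omnidirectional flight. The second step concerns the control law. A planner could conceivably exploit an asymmetric airframe by steering the force to a few cheap directions. Theorem~\ref{thm:convex} rules this out for power ratios up to $(3/2)^{3/4}\approx1.355$, by showing that the affordable directions of every airframe form a convex set. The exact trade-off between power and attitude error in this range follows in Theorem~\ref{thm:main}.

Treating a design as a measure and certifying it by a dual measure is the method of optimal experimental design \cite{Kiefer}. The midpoint estimate behind Theorem~\ref{thm:convex} is a weighted variant of the uniform convexity of $L^{3/2}$ \cite{BCL}.

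Sections~\ref{sec:model} and~\ref{sec:problem} present the model and the design problem. Section~\ref{sec:air} treats airframes and Section~\ref{sec:plan} attitude planning. Numerical values are given in Section~\ref{sec:num}, and the longer proofs in Section~\ref{sec:proofs}.

\subsection{Notation}
The canonical basis of $\mathbb{R}^3$ is $e_1,e_2,e_3$, and $y_+:=\max\{y,0\}$. We set
\[
e(\psi):=(\cos\psi,\sin\psi,0),\qquad p(\varphi,\psi):=\cos\varphi\,e_3+\sin\varphi\,e(\psi),
\]
and call $\varphi$ the polar angle and $\psi$ the azimuth. The cap $C_\theta\subset\Sp$ consists of the unit vectors with polar angle at most $\theta$. The mean over $\psi\in[0,2\pi]$ is $\E$, and $\sigma$ is the uniform probability measure on $\Sp$. The component of $f\in\mathbb{R}^3$ orthogonal to $e_3$ is $f^\perp$, and $\hat\omega f=\omega\times f$. For rotations $R,R'$, $\mathrm{dist}(R,R')$ is the rotation angle of $R^TR'$. A subset of $\Sp$ is \emph{convex} if it has no antipodal points and contains the short arc between any two of its points.

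\section{Dynamical model and power consumption}\label{sec:model}

We use the rigid-body model
\begin{equation}\label{eq:dyn}
\dot x=v,\qquad m\dot v=-mge_3+Rf,\qquad \dot R=R\hat\omega,\qquad J\dot\omega=-\hat\omega J\omega+\tau .
\end{equation}
Rotor $i$ has body-fixed position $r_i$ and axis $n_i\in\Sp$. The polar angle of $n_i$ is its \emph{cant angle}. At speed $\Omega_i\ge0$ the rotor delivers thrust $T_i=k_{f,i}\Omega_i^2$ against a drag torque $k_{\tau,i}\Omega_i^2$, where $k_{f,i},k_{\tau,i}>0$. The wrench and the shaft power are
\[
f=\sum_iT_in_i,\qquad \tau=\sum_iT_iw_i,\qquad P=\sum_ik_{\tau,i}\Omega_i^3=\sum_i\frac{T_i^{3/2}}{\sqrt{A_i}} .
\]
Here $w_i:=r_i\times n_i+\kappa_in_i$, the sign of $\kappa_i=\pm k_{\tau,i}/k_{f,i}$ is set by the spin direction, and $A_i:=k_{f,i}^3/k_{\tau,i}^2$. In momentum theory $A_i$ is proportional to the disk area.

\begin{definition}
An \emph{airframe} is a finite family of $N$ such rotors whose moment vectors $w_i$ span $\mathbb{R}^3$.
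\end{definition}

Put $A:=\sum_iA_i$, $\mu_i:=A_i/A$ and $u_i:=T_i/\mu_i$, and write $\av{y}:=\sum_i\mu_iy_i$. Then
\begin{equation}\label{eq:norm}
f=\av{un},\qquad \tau=\av{uw},\qquad P=A^{-1/2}\av{u^{3/2}},\qquad u\ge0 .
\end{equation}
If all axes could be aligned with $f$, the least power would be
\[
P_0(f):=A^{-1/2}\Vert f\Vert^{3/2},
\]
by Jensen's inequality. This is the consumption of an ideal coplanar or servo-tilted vehicle built from the same rotors, and it is our unit of power.

A \emph{balanced pair} consists of two identical rotors with the same axis, opposite positions and opposite spins. Their moment vectors are opposite, so equal thrusts produce no torque.

\begin{remark}
Aerodynamic interference and structural mass are not modeled. Upper limits on thrust are not imposed. Our lower bounds remain valid when such limits are present, while our constructions require rotors able to deliver the stated thrusts.
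\end{remark}

\section{Design problem: the cost of a force cone}\label{sec:problem}

For an airframe and a direction $d\in\Sp$, define the power ratio
\[
\gamma(d):=\min\left\{\av{u^{3/2}}:\ u\ge0,\ \av{un}=d,\ \av{uw}=0\right\},
\]
with $\gamma(d)=\infty$ if there is no such $u$. This is a normalized instance of the directional cost of \cite{Bazzana}. Let $\gamma_0\le\gamma$ be the same minimum without the constraint $\av{uw}=0$. The \emph{cost of the cone} of half-angle $\theta$ is
\[
\Gamma^*(\theta):=\inf_{\text{airframes}}\ \sup_{d\in C_\theta}\gamma(d).
\]
An airframe is \emph{optimal for $\theta$} if it attains the infimum.

Our main tool is the function $G(p):=\av{(p\cdot n)_+^3}$, $p\in\mathbb{R}^3$.

\begin{lem}\label{lem:dual}
Let $\Gamma>0$. Then $\gamma_0(d)\le\Gamma$ if and only if
\begin{equation}\label{eq:holder}
(p\cdot d)_+^3\le\Gamma^2G(p)\qquad\forall p\in\mathbb{R}^3 .
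\end{equation}
If equality holds at some $p$ with $p\cdot d>0$, then every $u\ge0$ with $\av{un}=d$ and $\av{u^{3/2}}\le\Gamma$ has the form $u_i=\lambda(p\cdot n_i)_+^2$ with $\lambda>0$.
\end{lem}
\begin{IEEEproof}
H\"older's inequality gives $p\cdot\av{un}\le\av{u(p\cdot n)_+}\le\av{u^{3/2}}^{2/3}G(p)^{1/3}$. When $G(p)>0$, equality holds throughout exactly for $u$ proportional to $(p\cdot n)_+^2$. Hence the compact convex set $\{\av{un}:u\ge0,\ \av{u^{3/2}}\le\Gamma\}$ has support function $\Gamma^{2/3}G^{1/3}$. Both claims follow.
\end{IEEEproof}

\section{Optimal airframes}\label{sec:air}

\subsection{Narrow cones}

Let $\theta_1:=\arctan\big((2/3)^{3/2}\big)\approx28.56^\circ$. For $\theta\in(0,\theta_1]$, let $q$ be the unique solution in $(0,\sqrt{2/3}]$ of
\begin{equation}\label{eq:q}
q^2\sqrt{1-q^2/2}=\tan\theta ,
\end{equation}
and define
\begin{equation}\label{eq:Phi}
\alpha^*:=\arctan q,\qquad \Phi(\theta):=(\cos\theta)^{3/2}\,(1+q^2)^{7/4}\,(1-q^2/2)^{1/2}.
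\end{equation}

The octorotor $\mathcal{O}_\theta$ has eight identical rotors, arranged in four balanced pairs at the vertices of a regular octagon. Pair $j\in\{0,1,2,3\}$ has positions and axis
\[
\pm\ell\,e(j\pi/4),\qquad n_j=p(\alpha^*,\beta_j),\qquad \beta_j:=-j\pi/2 .
\]
We will see that this is an airframe for all but at most three arm lengths $\ell$, and we fix any other $\ell>0$. To produce a force $f$ with polar angle $\vartheta\le\theta$ and azimuth $\psi$, both rotors of pair $j$ receive
\begin{equation}\label{eq:mixer}
u_j=\lambda\big(1+b\cos(\psi-\beta_j)\big)^2,\qquad b=\frac{2\tan\vartheta}{q+\sqrt{q^2-2\tan^2\vartheta}},\qquad \lambda=\frac{f\cdot e_3}{(1+b^2/2)\cos\alpha^*}.
\end{equation}

\begin{theorem}\label{thm:narrow}
For $0<\theta\le\theta_1$ one has $\Gamma^*(\theta)=\Phi(\theta)$, and $\Phi$ is strictly increasing on this interval. More precisely:
\begin{enumerate}
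\item every airframe satisfies $\E\,\gamma_0(p(\theta,\psi))\ge\Phi(\theta)$;
\item on $\mathcal{O}_\theta$, the mixer \eqref{eq:mixer} produces every force with direction in $C_\theta$, with zero torque and $P\le\Phi(\theta)P_0(f)$;
\item every airframe that is optimal for $\theta$ has at least eight rotors, all with cant angle $\alpha^*$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pf1}.

\begin{remark}
As $\theta\to0$, in radians, $\Phi(\theta)=1+\frac32\theta+O(\theta^2)$ and $\alpha^*\sim\sqrt\theta$. The first degree of thrust vectoring therefore costs about $2.6\%$ in worst-case power. The usual cosine loss of a canted rotor is only quadratic in the cant. The first-order cost arises because a small cant forces a very uneven distribution of thrust.
\end{remark}

\begin{remark}
On a horizontal circle flown at constant speed with $R=I_3$, the force direction runs uniformly around the boundary of a cap $C_\theta$. If $\theta\le\theta_1$, items 1) and 2) show that $\Phi(\theta)$ is also the least energy ratio per lap.
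\end{remark}

\subsection{Wide cones}

For a finite nonnegative measure $\xi$ on $\Sp$ let $G_\xi(p):=\int(p\cdot n)_+^3\,d\xi(n)$, and let $h(p):=\max_{d\in C_\theta}(p\cdot d)_+$. Consider the linear program
\begin{equation}\label{eq:LP}
M(\theta):=\inf\left\{\xi(\Sp):\ G_\xi\ge h^3\text{ on }\Sp\right\}.
\end{equation}

\begin{theorem}\label{thm:wide}
For every $\theta\in(0,\pi]$:
\begin{enumerate}
\item $\Gamma^*(\theta)=\sqrt{M(\theta)}$;
\item an airframe that is optimal for $\theta$ exists if and only if $\theta\le\theta_1$;
\item $\Gamma^*(\theta)\le\sqrt8$, with equality if and only if $\theta\ge150^\circ$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:pf2}. We do not obtain a closed form for $\theta_1<\theta<150^\circ$.

\subsection{Special selection: hexarotors}

The next result shows that the factor of one half between cone and cant, chosen empirically in \cite{ILZ}, reflects a limit of all hexarotors.

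\begin{prop}\label{prop:hex}
Let $N=6$ and $0<\theta<\pi/2$, and suppose that $\gamma$ is finite on $C_\theta$. Then $\gamma(e_3)\ge(1+4\tan^2\theta)^{3/4}$. If all cant angles are at most $\alpha<\pi/2$, then $\tan\theta\le\frac12\tan\alpha$. Both bounds are attained by three identical balanced pairs with azimuths $\beta_j=2\pi j/3$ and common cant $\alpha=\arctan(2\tan\theta)$.
\end{prop}
\begin{IEEEproof}
The solutions $u\in\mathbb{R}^6$ of $\av{uw}=0$ form a three-dimensional space, and their forces fill an open set. Hence the zero-torque allocation is unique and linear: $u_i=l_i\cdot f$, with $\av{nl^T}=I_3$. Put $c_i:=l_i\cdot e_3$. Nonnegativity on $C_\theta$ gives $\Vert l_i^\perp\Vert\tan\theta\le c_i$. Therefore
\[
\av{c\,(n\cdot e_3)}=1,\qquad \av{c\Vert n^\perp\Vert}\ge\tan\theta\av{n^\perp\cdot l^\perp}=2\tan\theta .
\]
The bound on $\tan\theta$ follows from $\Vert n_i^\perp\Vert\le(n_i\cdot e_3)\tan\alpha$. The triangle inequality in $\mathbb{R}^2$ gives $\av{c}\ge\sqrt{1+4\tan^2\theta}$, and $\gamma(e_3)=\av{c^{3/2}}\ge\av{c}^{3/2}$. For the three pairs, placed so that their moments span $\mathbb{R}^3$, the allocation is
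\[
u_j=\frac{f\cdot e_3}{\cos\alpha}\Big(1+\frac{2\tan\vartheta}{\tan\alpha}\cos(\psi-\beta_j)\Big),
\]
which gives equality in both bounds.
\end{IEEEproof}

\section{Attitude planning under a power budget}\label{sec:plan}

Theorem~\ref{thm:narrow} concerns a vehicle that must produce every force in a circular cone. A vehicle that is allowed an attitude error has more freedom, because it only needs \emph{some} affordable direction near each required one. We now show that, for moderate budgets, the best use of this freedom is to shrink the cone.

\subsection{Affordable force directions}

Let $\Gamma_0:=(3/2)^{3/4}$. From \eqref{eq:Phi}, $\Gamma_0\approx1.355<\Phi(\theta_1)\approx1.643$.

\begin{theorem}\label{thm:convex}
For every airframe and every $\Gamma\le\Gamma_0$, the sets $\{d\in\Sp:\gamma(d)\le\Gamma\}$ and $\{d\in\Sp:\gamma_0(d)\le\Gamma\}$ are compact and convex. The constant $\Gamma_0$ cannot be increased.
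\end{theorem}

The proof is in Section~\ref{sec:pf3}.

\subsection{The trade-off between power and attitude error}

\begin{definition}\label{def:spec}
An airframe \emph{meets the specification} $(\Theta,\delta,\Gamma)$ if, for every constant pose $(x_d,R_d)$ with $R_d^Te_3\in C_\Theta$, system \eqref{eq:dyn}, \eqref{eq:norm} has a solution on $[0,\infty)$, with measurable locally bounded $u$, such that $\omega$ is bounded and
\[
(x,v)\to(x_d,0),\qquad \limsup_{t\to\infty}\mathrm{dist}(R(t),R_d)\le\delta,\qquad \liminf_{t\to\infty}\frac1t\int_0^tP\le\Gamma P_0(mge_3).
\]
\end{definition}

Position is the primary objective in this definition, and $\delta$ is the error tolerated in the secondary one. The definition asks only for one solution, from any initial state. A necessary condition for meeting the specification therefore applies to every control law, including dynamic, discontinuous and noncausal ones. It also applies to every class of references that contains these constant poses.

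\begin{theorem}\label{thm:main}
Let $1<\Gamma\le\Gamma_0$, $0\le\delta<\pi/2$ and $0\le\Theta\le\pi$. Some airframe meets the specification $(\Theta,\delta,\Gamma)$ if and only if
\begin{equation}\label{eq:law}
\Theta\le\delta+\Phi^{-1}(\Gamma).
\end{equation}
In that case the octorotor $\mathcal{O}_\theta$ with $\theta=\Phi^{-1}(\Gamma)$ meets it.
\end{theorem}
\begin{IEEEproof}
\emph{Sufficiency.} Let $d:=R_d^Te_3$ have polar angle $\vartheta\le\Theta$. Let $Q$ be the rotation by $(\vartheta-\theta)_+\le\delta$ about $e_3\times d$, and put $R:=R_dQ$. Then $R^Te_3=Q^Td\in C_\theta$. By item 2) of Theorem~\ref{thm:narrow}, the pose $(x_d,R)$ is an equilibrium with $P\le\Gamma P_0(mge_3)$.

\emph{Necessity.} Suppose that an airframe meets the specification, and let $S:=\{\gamma_0\le\Gamma\}$. We first show that every point of $C_\Theta$ is within angle $\delta$ of $S$.

Write the point as $R_d^Te_3$, and take a solution as in Definition~\ref{def:spec}, with $\Vert\omega\Vert\le\omega_M$. Fix $\varepsilon>0$ and let $\bar u_k$ be the mean of $u/(mg)$ over $[k\varepsilon,(k+1)\varepsilon]$. The power bound and Jensen's inequality give $\liminf_k\langle\bar u_k^{3/2}\rangle\le\Gamma$. Since $v\to0$, the mean of $Rf/(mg)$ over the same interval tends to $e_3$. This mean differs from $R(k\varepsilon)\av{\bar u_kn}$ by at most $\omega_M\varepsilon\av{\bar u_k}\le\omega_M\varepsilon\langle\bar u_k^{3/2}\rangle^{2/3}$. Along a subsequence we obtain limits $\bar R$ and $\bar u\ge0$ with
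\[
\mathrm{dist}(\bar R,R_d)\le\delta,\qquad \av{\bar u^{3/2}}\le\Gamma,\qquad \Vert\bar R\av{\bar un}-e_3\Vert\le\omega_M\varepsilon\Gamma^{2/3}.
\]
Letting $\varepsilon\to0$ and using compactness again, we may take the last norm to be zero. Then $\bar R^Te_3$ belongs to $S$ and is within $\delta$ of $R_d^Te_3$.

If $\Theta\le\delta$ there is nothing left to prove. Otherwise we claim that $C_{\Theta-\delta}\subset S$. Suppose that $d\in C_{\Theta-\delta}\setminus S$. By Theorem~\ref{thm:convex}, $S$ generates a closed convex cone. So there is $p\in\Sp$ with $p\cdot d>0$ and $p\cdot d'\le0$ for all $d'\in S$. Move from $d$ toward $p$ along a great circle by the angle $\delta$, stopping at $p$ if it is reached. The resulting point lies in $C_\Theta$ and is at an angle less than $\pi/2-\delta$ from $p$. It is thus farther than $\delta$ from $S$, a contradiction.

Item 1) of Theorem~\ref{thm:narrow} now gives $\Gamma\ge\Phi(\min\{\Theta-\delta,\theta_1\})$. Since $\Gamma<\Phi(\theta_1)$, this is \eqref{eq:law}.
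\end{IEEEproof}

\subsection{A planner for time-varying references}

The bound \eqref{eq:law} is reached by a cone-based planner of the kind used in \cite{Hua,Franchi18,ILZ}. Let $0<\theta<\theta_1$, $0<\delta<\pi/2$ and $0<\varepsilon<\min\{\theta,\delta\}$. Let $\chi$ be the convolution of $\vartheta\mapsto(\vartheta-\theta)_+$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]$. Then $\chi=0$ on $[0,\theta-\varepsilon]$, and
\begin{equation}\label{eq:chi}
(\vartheta-\theta)_+\le\chi(\vartheta)\le\min\{\vartheta,\delta\}\qquad\text{on }[0,\theta+\delta].
\end{equation}
For $d\in C_{\theta+\delta}$ with polar angle $\vartheta$, let $Q(d)$ be the rotation by $\chi(\vartheta)$ about $e_3\times d$. This map is smooth, since it is the identity near $e_3$. Given $x_d\in C^4$ and $R_d\in C^2$, define
\[
f_d:=m(\ddot x_d+ge_3),\qquad d_r:=\frac{R_d^Tf_d}{\Vert f_d\Vert},\qquad R_p:=R_dQ(d_r).
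\]
Let $\omega_p$ be the body angular velocity of $R_p$, and let $\tau_p:=J\dot\omega_p+\hat\omega_pJ\omega_p$.

\begin{prop}\label{prop:track}
There is $c>0$, depending only on $\mathcal{O}_\theta$, with the following property. Suppose that $\Vert f_d\Vert$ is bounded and bounded away from zero, that $\omega_p$ is bounded, and that $d_r\in C_{\theta+\delta}$ and $\Vert\tau_p\Vert\le c\Vert f_d\Vert$ at all times. Then a feedback with positive thrusts makes the motion $(x_d,R_p)$ of $\mathcal{O}_\theta$ locally exponentially stable. Along this motion $R_p=R_d$ whenever $d_r\in C_{\theta-\varepsilon}$, and at all times
\[
\mathrm{dist}(R_p,R_d)\le\delta,\qquad P\le\Phi(\theta)P_0(f_d)\Big(1+\frac{\Vert\tau_p\Vert^2}{c^2\Vert f_d\Vert^2}\Big).
\]
\end{prop}
\begin{IEEEproof}
The attitude claims follow from the properties of $\chi$, and \eqref{eq:chi} also shows that $R_p^Tf_d$ has its direction in $C_\theta$. Since $\theta<\theta_1$, the parameter $b$ in \eqref{eq:mixer} stays below $1$ on a slightly larger closed cone (see Section~\ref{sec:pf1}). On that cone $u_j\ge c_1\Vert f\Vert$ for some $c_1>0$.

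Giving the two rotors of pair $j$ the inputs $u_j\pm\Delta_j$ leaves the force unchanged. Any torque $\tau$ is obtained in this way, with $\Delta$ linear in $\tau$ and $|\Delta_j|\le c_2\Vert\tau\Vert$. With $c:=c_1/(4c_2)$, all thrusts are positive when $\Vert\tau\Vert\le2c\Vert f\Vert$. The power bound follows from item 2) of Theorem~\ref{thm:narrow} and from $\frac12[(1+y)^{3/2}+(1-y)^{3/2}]\le1+y^2$ for $|y|\le1$.

Finally, command $f=R^T\big(f_d-k_1(x-x_d)-k_2(v-\dot x_d)\big)$. Choose $\tau$ so that the exponential coordinates $\zeta$ of $R_p^TR$ obey $\ddot\zeta=-k_3\zeta-k_4\dot\zeta$, where $k_1,\dots,k_4>0$. The error dynamics is linear and exponentially stable. Because $f_d$, $\omega_p$ and $\dot\omega_p$ are bounded, the commanded wrench tends to $(R_p^Tf_d,\tau_p)$ uniformly in time as the errors tend to zero. For small initial errors it therefore remains in the set where it is produced with positive thrusts.
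\end{IEEEproof}

\section{Numerical values}\label{sec:num}

The following values are obtained from \eqref{eq:q}--\eqref{eq:mixer}.
\begin{center}
\begin{tabular}{l|ccccc}
cone half-angle $\theta$ & $5^\circ$ & $10^\circ$ & $15^\circ$ & $20^\circ$ & $\theta_1$\\ \hline
optimal cant $\alpha^*$ & $16.7^\circ$ & $23.3^\circ$ & $28.3^\circ$ & $32.6^\circ$ & $39.2^\circ$\\
worst-case ratio $\Phi(\theta)$ & 1.129 & 1.253 & 1.370 & 1.479 & 1.643\\
ratio of $\mathcal{O}_\theta$ in level hover & 1.066 & 1.136 & 1.210 & 1.293 & 1.467
\end{tabular}
\end{center}
Theorem~\ref{thm:main} covers cones up to $\Phi^{-1}(\Gamma_0)\approx14.3^\circ$.

The example in \cite{ILZ} uses a hexarotor with a $20^\circ$ cant and a $10^\circ$ cone, on a reference whose force is inclined by up to about $21^\circ$. By Proposition~\ref{prop:hex}, no hexarotor with this cant has a zero-torque cone wider than $10.32^\circ$. The three-pair hexarotor with this cant has power ratio about $1.30$ on the boundary of $C_{10^\circ}$, midway between two rotor azimuths. By Theorem~\ref{thm:main}, the least ratio with which any airframe and control law can meet $\Theta=21^\circ$ and $\delta=11^\circ$ is $1.253$. Covering the whole $21^\circ$ cone costs $\Phi(21^\circ)\approx1.50$.

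\section{Proof of the main results}\label{sec:proofs}

The mean of $(p\cdot n)_+^3$ over a circle of latitude is described by
\[
k(\varphi,\alpha):=\E\,(\cos\varphi\cos\alpha+\sin\varphi\sin\alpha\cos\psi)_+^3 ,
\]
which is a $C^1$ function. If $\varphi,\alpha\in[0,\pi/2)$ and $\tan\varphi\tan\alpha\le1$, the bracket is nonnegative, and
\begin{align}
k(\varphi,\alpha)&=\cos^3\varphi\cos^3\alpha\,\big(1+\tfrac32\tan^2\varphi\tan^2\alpha\big),\label{eq:k}\\
\partial_\alpha k(\varphi,\alpha)&=3\cos^3\varphi\cos^2\alpha\sin\alpha\,\big[\tan^2\varphi\,(1-\tfrac12\tan^2\alpha)-1\big].\label{eq:dk}
\end{align}

\subsection{Proof of Theorem \ref{thm:narrow}}\label{sec:pf1}

Let $s:=(1-q^2/2)^{-1/2}$ and $\varphi:=\arctan s$. Then $\varphi>\pi/4$, $s^2\le3/2$, and $sq\le1$ with equality only for $\theta=\theta_1$. We will use the identities
\begin{equation}\label{eq:ids}
s\tan\theta=q^2,\qquad 1+\tfrac12s^2q^2=s^2,\qquad 1+\tfrac32s^2q^2=s^2(1+q^2).
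\end{equation}
The following lemma is proved in the Appendix.

\begin{lem}\label{lem:ring}
The function $\alpha\mapsto k(\varphi,\alpha)$ attains its maximum over $[0,\pi]$ only at $\alpha^*$.
\end{lem}

Put $K:=k(\varphi,\alpha^*)$. By \eqref{eq:k} and \eqref{eq:ids}, $K=s^2(1+q^2)^{-1/2}\cos^3\varphi$ and $\cos(\varphi-\theta)=(1+q^2)\cos\varphi\cos\theta$. Hence
\begin{equation}\label{eq:value}
\cos^3(\varphi-\theta)=\Phi(\theta)^2K .
\end{equation}

\subsubsection*{Verification of item 1)}
Consider any airframe, with cant angles $\alpha_i$. By Lemma~\ref{lem:ring},
\begin{equation}\label{eq:mean}
\E\,G(p(\varphi,\psi))=\sum_i\mu_ik(\varphi,\alpha_i)\le K .
\end{equation}
Lemma~\ref{lem:dual} gives $\gamma_0(p(\theta,\psi))\ge\cos^{3/2}(\varphi-\theta)\,G(p(\varphi,\psi))^{-1/2}$. We average over $\psi$ and apply Jensen's inequality to $y\mapsto y^{-1/2}$, obtaining
\begin{equation}\label{eq:lower}
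\E\,\gamma_0(p(\theta,\psi))\ge\cos^{3/2}(\varphi-\theta)\,K^{-1/2}.
\end{equation}
The right side is $\Phi(\theta)$ by \eqref{eq:value}.

\subsubsection*{Verification of item 2)}
The moment vectors of $\mathcal{O}_\theta$ are $\pm(\ell\,e(j\pi/4)\times n_j+\kappa n_j)$, where
\[
e(j\pi/4)\times n_j=\big(\cos\alpha^*\sin\tfrac{j\pi}4,\ -\cos\alpha^*\cos\tfrac{j\pi}4,\ -\sin\alpha^*\sin\tfrac{3j\pi}4\big).
\]
The three coordinate sequences, indexed by $j=0,\dots,3$, are nonzero and mutually orthogonal. So some $3\times3$ minor of the moment matrix is a polynomial of degree three in $\ell$. The moments span $\mathbb{R}^3$ except at its roots.

The mixer \eqref{eq:mixer} gives zero torque because the pairs are balanced. Averaging over the four azimuths $\beta_j$ annihilates the harmonics of orders one, two and three. Consequently
\[
\av{un}=\lambda\cos\alpha^*\big[(1+b^2/2)e_3+qb\,e(\psi)\big],\qquad \av{u^{3/2}}=\lambda^{3/2}(1+\tfrac32b^2).
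\]
The function $b\mapsto qb/(1+b^2/2)$ increases on $[0,1]$, and it equals $\tan\theta$ at $b=sq$ by \eqref{eq:ids}. The value of $b$ in \eqref{eq:mixer} is the point of $[0,sq]$ where it equals $\tan\vartheta$. Thus $\av{un}=f$. With $y:=b^2$,
\[
\Big(\frac{P}{P_0(f)}\Big)^2=\frac{(1+q^2)^{3/2}(1+\frac32y)^2}{\big((1+y/2)^2+q^2y\big)^{3/2}} .
\]
The derivative of this expression in $y$ has the sign of $(1-y/2)(1+y/2-q^2)>0$. Its largest value is therefore taken at $y=s^2q^2$. There the denominator is $s^6/\cos^3\theta$, and by \eqref{eq:ids} the value is $\Phi(\theta)^2$. This proves item 2), and with it $\Gamma^*=\Phi$.

The derivation of \eqref{eq:lower} remains valid if $\theta$ is replaced by $\theta'\in(\theta,\theta_1]$ while $\varphi$ and $K$ are kept. Since $\theta'<\varphi$, it gives $\Phi(\theta')=\Gamma^*(\theta')>\Phi(\theta)$.

\subsubsection*{Verification of item 3)}
For an optimal airframe, \eqref{eq:holder} and \eqref{eq:value} give $G(p(\varphi,\psi))\ge K$ for every $\psi$. By \eqref{eq:mean} and Lemma~\ref{lem:ring}, this is an equality for every $\psi$, and every cant angle equals $\alpha^*$.

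Let $\beta_i$ now denote the azimuths of this airframe, and put $b:=sq\in(0,1]$. The equality just obtained says that $\av{(1+b\cos(\psi-\beta))^3}$ does not depend on $\psi$. By the last part of Lemma~\ref{lem:dual}, the optimal zero-torque allocation for $p(\theta,\psi)$ is proportional to $(1+b\cos(\psi-\beta_i))^2$. Hence $\av{(1+b\cos(\psi-\beta))^2w}=0$ for every $\psi$. The Fourier coefficients of $(1+b\cos\psi)^j$ of orders $0,\dots,j$ are all nonzero. It follows that, for trigonometric polynomials $F$,
\begin{equation}\label{eq:quad}
\av{F(\beta)}=\E F(\psi)\quad\text{if }\deg F\le3,\qquad\qquad \av{F(\beta)w}=0\quad\text{if }\deg F\le2 .
\end{equation}
Let $L$ be the number of distinct azimuths.

If $L\le3$, take for $F(\psi)$ the product of the factors $1-\cos(\psi-\beta)$ over the distinct azimuths $\beta$. Then $\av{F(\beta)}=0<\E F$, which contradicts \eqref{eq:quad}.

If $L=4$, polynomials of degree at most two take arbitrary values at the four azimuths. By \eqref{eq:quad}, the vectors $\mu_iw_i$ of the rotors sharing an azimuth sum to zero. Each $w_i$ is nonzero, since $w_i\cdot n_i=\kappa_i$. So each azimuth carries at least two rotors, and $N\ge8$.

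If $L\ge5$, the vectors $(\mu_iF(\beta_i))_i$ with $\deg F\le2$ form a five-dimensional subspace of the kernel of $[w_1\ \cdots\ w_N]$. This matrix has rank three, so again $N\ge8$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:wide}}\label{sec:pf2}

\subsubsection*{Verification of item 1)}
By Lemma~\ref{lem:dual}, $\gamma_0\le\Gamma$ on $C_\theta$ if and only if $\xi=\Gamma^2\sum_i\mu_i\delta_{n_i}$ is feasible in \eqref{eq:LP}, where $\delta_n$ is the unit mass at $n$. Hence $\Gamma^*(\theta)^2\ge M(\theta)$.

Conversely, let $\xi$ be feasible and $\varepsilon>0$. Since $G_\sigma\equiv1/8$, the measure $\xi+\varepsilon\sigma$ satisfies the constraint with margin $\varepsilon/8$. It is a weak limit of measures of the same mass made of finitely many equal atoms. By equicontinuity the corresponding functions $G$ converge uniformly, so one of these measures satisfies the constraint strictly. Its atoms span $\mathbb{R}^3$.

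Mount one balanced pair along each atom, using identical rotors. The moments span $\mathbb{R}^3$ when all arms vanish, and hence also for generic arms. Equalizing the thrusts within each pair cancels the torque and does not increase the power, so $\gamma=\gamma_0$. This gives $\Gamma^*(\theta)^2\le\xi(\Sp)+\varepsilon$.

\subsubsection*{A dual measure}
Write $M=M(\theta)\ge1$. In $C(\Sp)$, the open convex set $\{F:F>h^3\}$ is disjoint from the convex set $\{G_\xi:\xi(\Sp)\le M\}$, because a strictly feasible measure can be scaled down. The Hahn--Banach theorem gives a nonzero signed measure $\nu$ with $\int F\,d\nu\ge\int G_\xi\,d\nu$ for all members of the two sets.

Since $F$ can be increased arbitrarily, $\nu\ge0$. Letting $F\downarrow h^3$ and taking $\xi=M\delta_n$ gives $\int h^3d\nu\ge M\max G_\nu$. We normalize $\nu$, average it over rotations about $e_3$, and restrict it to $\{h>0\}$. The result is a rotation-invariant $\nu$ with $G_\nu\le1$ and $\int h^3d\nu\ge M$. For any minimizer $\xi$ of \eqref{eq:LP},
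\[
M\ge\int G_\nu\,d\xi=\int G_\xi\,d\nu\ge\int h^3d\nu\ge M ,
\]
and therefore
\begin{equation}\label{eq:slack}
G_\nu=1\ \text{ on }\operatorname{supp}\xi,\qquad G_\xi=h^3\ \text{ on }\operatorname{supp}\nu .
\end{equation}

\subsubsection*{Verification of item 2)}
Existence for $\theta\le\theta_1$ is part of Theorem~\ref{thm:narrow}. Suppose that $\theta>\theta_1$ and that an airframe is optimal. It gives a minimizer $\xi=\sum_i\xi_i\delta_{n_i}$ of \eqref{eq:LP}. Call a circle of latitude, possibly reduced to a pole, \emph{active} if it lies in $\operatorname{supp}\nu$ and $h>0$ on it. The measure $\nu$ is concentrated on the active circles.

On an active circle no function $y_i(\psi):=p(\varphi,\psi)\cdot n_i$ takes both signs. Indeed, such a function has simple zeros, and at each of them the third derivative of $(y_i)_+^3$ jumps by $6|y_i'|^3>0$. Positive jumps cannot cancel, whereas $G_\xi$ is constant on the circle by \eqref{eq:slack}.

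Some axis, say $n_1$, is not vertical, because the airframe produces nonvertical forces. It follows that the equator is not active. The axis $n_1$ is not horizontal either. Otherwise only the poles could be active, and $G_\nu(n_1)=0$ would contradict \eqref{eq:slack}. Choose $e_*\in\{e_3,-e_3\}$ with $n_1\cdot e_*>0$, and let $H$ be the open hemisphere centered at $e_*$. For the rest of this argument, polar angles are measured from $e_*$. For $n_i\in H$, let $q_i$ be the tangent of its polar angle $\alpha_i$.

Since $y_i$ does not take both signs on an active circle, its sign there is that of its mean. On an active circle in $H$ with polar angle $\varphi$, we thus have $q_i\tan\varphi\le1$ if $n_i\in H$, and $y_i\le0$ otherwise. On an active circle outside $H$, we have $y_i\le0$ for all $n_i\in H$.

Let $n_i\in H$ with $q_i>0$. The $C^1$ function $G_\nu$ attains its maximum $1$ at $n_i$. So $\nu(H)>0$, and the derivative of $G_\nu$ along the meridian vanishes at $n_i$. By \eqref{eq:dk},
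\[
\int_H\cos^3\varphi\,\big[\tan^2\varphi\,(1-q_i^2/2)-1\big]\,d\nu=0 .
\]
Hence some active circle in $H$ has $\tan^2\varphi\,(1-q_i^2/2)\ge1$. This circle has $\varphi>\pi/4$, and $q_i\tan\varphi\le1$ then gives $q_i^2\le2/3$. The last bound therefore holds for all axes in $H$.

Fix an active circle in $H$ with $\varphi>\pi/4$. For $p$ on it, let $d$ be the point of $C_\theta$ closest to $p$, and let $\vartheta$ be the angle between $d$ and $e_*$. The points $d$ and $p$ have the same azimuth $\psi$. The function $p'\mapsto G_\xi(p')-(p'\cdot d)^3$ is nonnegative on $\mathbb{R}^3$ and vanishes at $p$. Its gradient vanishes there, which gives
\[
\sum_{n_i\in H}\xi_i(p\cdot n_i)^2n_i=h(p)^2d .
\]
Take the components along $e(\psi)$ and $e_*$, and average over $\psi$. With $b_i:=q_i\tan\varphi\le1$, we get $\cos\vartheta>0$ and
\[
\tan\vartheta=\frac{\sum_{n_i\in H}\xi_i\cos^3\alpha_i\;q_ib_i}{\sum_{n_i\in H}\xi_i\cos^3\alpha_i\,(1+b_i^2/2)}\le\frac23\sqrt{\frac23}=\tan\theta_1 .
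\]
On the other hand, $\vartheta=\min\{\varphi,\theta\}$ if $e_*=e_3$, and $\vartheta\ge\varphi$ if $e_*=-e_3$. In both cases $\vartheta>\theta_1$, a contradiction.

\subsubsection*{Verification of item 3)}
The measure $8\sigma$ is feasible, so $M\le8$. For an odd measurable $\rho:[-1,1]\to[-1,1]$, let $\nu_\rho$ have density $8(1+\rho(p\cdot e_3))$ with respect to $\sigma$. Since $y_+^3=(|y|^3+y^3)/2$,
\[
G_{\nu_\rho}(n)=1+4\int\rho(p\cdot e_3)(p\cdot n)^3d\sigma(p).
\]
As $n$ varies, the azimuthal means of $(p\cdot n)^3$ span the same space as $z$ and $z^3$, where $z=p\cdot e_3$. Under $\sigma$ the variable $z$ is uniform. Therefore
\begin{equation}\label{eq:mom}
G_{\nu_\rho}\equiv1\iff\int_0^1\rho(z)z\,dz=\int_0^1\rho(z)z^3dz=0 .
\end{equation}
Let $\rho_0$ be the odd function equal to $-1$ on $(\frac12,\frac{\sqrt3}2)$ and to $1$ on the rest of $(0,1]$. It satisfies \eqref{eq:mom}, and $\nu_{\rho_0}$ has mass $8$ and is supported in $C_{150^\circ}$. For $\theta\ge150^\circ$, every feasible $\xi$ therefore has
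\[
\xi(\Sp)=\int G_{\nu_{\rho_0}}d\xi=\int G_\xi\,d\nu_{\rho_0}\ge8 .
\]

Since $M$ is nondecreasing, it remains to exclude $M(\theta)=8$ for $120^\circ<\theta<150^\circ$. In that case $8\sigma$ would be a minimizer, and \eqref{eq:slack} would give $G_\nu\equiv1$ and $\operatorname{supp}\nu\subset C_\theta$. In particular, $\int|p\cdot n|^3d\nu(p)=2$ for all $n\in\Sp$.

We use the following uniqueness theorem (see \cite{Neyman}): if $a\ge1$ is not an even integer, an even finite measure on $\Sp$ is determined by the integrals of the functions $p\mapsto|p\cdot n|^a$, $n\in\Sp$. With $a=3$, it shows that the even part of $\nu$ is $8\sigma$. As $\nu$ is nonnegative and invariant under rotations about $e_3$, we get $\nu=\nu_\rho$ for some $\rho$.

The support condition forces $\rho=1$ almost everywhere on $(|\cos\theta|,1]$. Hence $(\rho-\rho_0)\,z\,(z^2-\frac14)$ is nonnegative almost everywhere on $(0,1)$, and positive almost everywhere on $(|\cos\theta|,\frac{\sqrt3}2)$. Its integral vanishes by \eqref{eq:mom}, a contradiction. \hfill$\blacksquare$

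\subsection{Proof of Theorem \ref{thm:convex}}\label{sec:pf3}

Each of the two sets is the intersection of $\Sp$ with the linear image of a compact set of allocations, so it is compact. It suffices to show that it has no antipodal points and is closed under midpoints. Take two distinct points of the set and write them as
\[
d_\pm=\cos\eta\;d_0\pm\sin\eta\;d_1,\qquad 0<\eta\le\pi/2,
\]
with $d_0,d_1$ orthonormal. Put $z_i:=n_i\cdot d_0$ and $y_i:=n_i\cdot d_1$, so that $y_i^2+z_i^2\le1$.

\subsubsection*{A bound on the angle}
Lemma~\ref{lem:dual} gives $G(d_\pm)\ge\Gamma^{-2}\ge(2/3)^{3/2}$. Hence some rotor satisfies
\begin{equation}\label{eq:rotor}
\tfrac12\big[(n_i\cdot d_+)_+^3+(n_i\cdot d_-)_+^3\big]\ge(2/3)^{3/2}>\tfrac12 .
\end{equation}
Both inner products are then positive, so $\eta<\pi/2$ and $z_i>0$. With $D:=\tan^2\eta$, the left side of \eqref{eq:rotor} equals
\[
\cos^3\eta\;z_i(z_i^2+3Dy_i^2)\le\cos^3\eta\;z_i\big(3D-(3D-1)z_i^2\big).
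\]
For $D\ge1/2$, maximizing over $z_i\ge0$ bounds the square of the left side by
\[
\frac{4D^3}{(1+D)^3(3D-1)} .
\]
This function equals $(2/3)^3$ at $D=1/2$. Its derivative has the sign of $-(D-1)^2$, so it is strictly decreasing. Thus \eqref{eq:rotor} forces $D\le1/2$.

\subsubsection*{The midpoint}
Let $u_\pm$ be allocations for $d_\pm$ with $\langle u_\pm^{3/2}\rangle\le\Gamma$. Put
\[
u:=\frac{u_++u_-}2,\qquad \Delta:=\frac{u_+-u_-}2,\qquad W:=\av{u^{3/2}},\qquad X:=\frac{W^{4/3}}{\cos^2\eta},\qquad Y:=\Gamma^{4/3}\le\frac32 .
\]
The allocation $u/\cos\eta$ produces the midpoint $d_0$ at cost $X^{3/4}$, and it has zero torque if $u_\pm$ do. We must show that $X\le Y$.

We have $|\Delta_i|\le u_i$, and the even-order coefficients in the binomial series of $(1+y)^{3/2}$ are positive. Omitting the terms with $u_i=0$, we obtain
\begin{equation}\label{eq:uc}
\Gamma\ge W+\tfrac38\av{\Delta^2/\sqrt u}.
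\end{equation}
Since $\av{uz}=\cos\eta$ and $\av{\Delta y}=\sin\eta$, the Cauchy--Schwarz inequality gives
\[
\cos^2\eta\le W\av{\sqrt u\,z^2},\qquad \sin^2\eta\le\av{\Delta^2/\sqrt u}\av{\sqrt u\,y^2}.
\]
Using $y_i^2\le1-z_i^2$ and $\av{\sqrt u}\le W^{1/3}$, we get
\[
0<\av{\sqrt u\,y^2}\le W^{1/3}-\frac{\cos^2\eta}{W}=\frac{\cos^2\eta}{W}(X-1).
\]
So $X>1$, and \eqref{eq:uc} yields $\Gamma\ge W\big(1+\frac{3D}{8(X-1)}\big)$. We raise this to the power $4/3$, apply Bernoulli's inequality, and divide by $\cos^2\eta=1/(1+D)$:
\begin{equation}\label{eq:key}
(1+D)Y\ge X+\frac{DX}{2(X-1)} .
\end{equation}
The right side of \eqref{eq:key} equals
\[
\tfrac32(1+D)+\big(X-\tfrac32\big)\Big(1-\frac{D}{X-1}\Big).
\]
If $X>3/2$, the last product is positive because $D\le1/2$, and this contradicts $Y\le3/2$. Hence $2(X-1)\le1$. The right side of \eqref{eq:key} is then at least $(1+D)X$, so $X\le Y$.

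\subsubsection*{Sharpness}
Take the two axes $\cos\alpha\,e_3\pm\sin\alpha\,e_1$ with $0<\alpha<\pi/2$. Let each be carried by two balanced pairs of identical rotors, with generic arms. Then $\gamma=\gamma_0$. For $d=\cos\vartheta\,e_3+\sin\vartheta\,e_1$ with $|\vartheta|<\alpha$, the optimal inputs on the two axes are $\frac{\cos\vartheta}{\cos\alpha}(1\pm\tan\vartheta\cot\alpha)$. Therefore
\[
\gamma(d)=(\cos\alpha)^{-3/2}\big(1+\tfrac38(\cot^2\alpha-2)\vartheta^2+O(\vartheta^4)\big).
\]
If $\tan^2\alpha>1/2$, this has a strict local maximum at $\vartheta=0$. The sublevel sets just below $(\cos\alpha)^{-3/2}$ are then not convex. That level tends to $\Gamma_0$ as $\tan^2\alpha\downarrow1/2$. \hfill$\blacksquare$

\section{Conclusions}

Within the interference-free model of fixed unidirectional rotors, we have determined the least worst-case power of a force cone for half-angles up to $28.56^\circ$ and from $150^\circ$ on. In the first range eight rotors are necessary and sufficient for optimality, and beyond it no airframe is optimal. For power ratios up to $(3/2)^{3/4}$ and attitude tolerances below $90^\circ$, the same function gives the exact trade-off between power and attitude error under position priority. In that range, a circular force cone combined with an attitude planner cannot be improved by any other airframe or control law, in the sense of Definition~\ref{def:spec}. A closed form for the intermediate cones remains open, as do the trade-off for larger budgets and the effect of aerodynamic interference.

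\appendix[Proof of Lemma \ref{lem:ring}]

On $[0,\pi/2-\varphi]$, formula \eqref{eq:dk} shows that $k(\varphi,\cdot)$ increases strictly up to $\alpha^*$ and decreases strictly afterwards. The angle $\alpha^*$ belongs to this interval because $sq\le1$. For $\alpha\ge\pi/2$, comparison of the integrands gives $k(\varphi,\alpha)\le k(\varphi,\pi/2)$. It remains to show that $\partial_\alpha k<0$ for $\pi/2-\varphi<\alpha<\pi/2$.

Put $c:=\cot\varphi\cot\alpha\in(0,1)$ and $y(\psi):=(c+\cos\psi)_+$. Differentiating under the mean gives
\begin{equation}\label{eq:clip}
\partial_\alpha k=3\sin^2\varphi\cos\varphi\sin^3\alpha\,\big(s^2c\,\E[y^2\cos\psi]-\E[y^2]\big).
\end{equation}
Integration by parts gives $\E[y^2\cos\psi]=2\,\E[y\sin^2\psi]$. Where $y>0$ we have $\sin^2\psi=1-c^2+(c-\cos\psi)y$. Combining the two identities,
\[
3\,\E[y^2\cos\psi]=2c\,\E[y^2]+2(1-c^2)\,\E[y].
\]
Moreover $\E[y^2]-c\,\E[y]=\E[y\cos\psi]>0$, because $y$ is a nonconstant nondecreasing function of $\cos\psi$. It follows that $c\,\E[y^2\cos\psi]<\frac23\E[y^2]$. Since $s^2\le3/2$, the right side of \eqref{eq:clip} is negative. \hfill$\blacksquare$

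\end{document}
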